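# Resilient Control of Multiple Robots under Concave Signal Temporal Logic Tasks: An Optimal Speed Factor of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by robot teams that must finish a mission although some members can no longer be steered, we consider velocity-controlled agents with speed limits and with bounded couplings that may overpower them. The task is a signal temporal logic formula with concave predicates and with fixed satisfaction times for its eventually and until operators. We show that tripling the speed limits makes up for all uncertainty about the couplings. A feedback law then attains the worst-case robustness of a planner that has the original limits and knows the entire future. The factor does not depend on the number of agents, their dimension, the horizon, or the task. We give a decentralized law based on a concave control barrier function, and a sampled-data law that solves one convex program per sample and loses robustness proportional to the sampling period. The factor three is optimal in two senses. With a smaller factor, no causal controller can always match the clairvoyant planner, and, unless P = NP, no polynomial-time controller can always match the best causal one. Finally, we consider otherwise uncoupled agents that may malfunction at unknown times and then move at up to $1/\nu$ times their nominal speed, where $\nu<1$. The optimal factor against a clairvoyant planner is then $(3+\nu)/(1-\nu)$.

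## I. Introduction

A team of robots can make up for the failure of one of its members, provided that the others are fast enough and move to the right places in time. Missions with deadlines are conveniently written in signal temporal logic (STL) [2], whose robust semantics [3] measure the margin by which a task is met. When inputs are bounded and some agents move unpredictably, maximizing this margin is a differential game in the joint state space. Reachability methods [4] solve such games on grids whose size is exponential in the number of agents. The methods in [5], [6] rely on mixed integer programs. Affine disturbance feedback [7], [8] is often tractable, but it can be far from optimal [9]. Recent work bounds the disturbance that a temporal logic task tolerates [10] and optimizes it over linear and open-loop controllers [11].

Control barrier functions [12] lead to feedback laws that avoid these computations. Lindemann and Dimarogonas [1] construct time-varying barrier functions for STL tasks with concave predicates and divide the barrier condition among dynamically coupled agents. Their guarantee uses unconstrained inputs, so that every agent can overcome its own coupling. They also point out that the other agents keep pursuing the task when one agent malfunctions, but they do not determine when the others succeed. Input bounds are included in [13] for acyclic task dependencies, with a guarantee that holds as long as the local quadratic programs are feasible. Barrier conditions in the presence of adversarial or uncontrollable agents appear in [14], [15] for a given barrier function. To our knowledge, no polynomial-time controller for these games has been shown to succeed whenever the best controller does, even when it is allowed a constant multiple of the actuation.

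In this paper, we find such a controller and determine the multiple exactly. We consider velocity-controlled agents and, as in the construction of [1], concave predicates and fixed satisfaction times. There are three contributions.

1. Suppose that the task can be planned for every *constant* coupling. We show that three times the speed then suffices against every time-varying coupling. We give a polynomial-time sampled-data law (Theorem 1) and a barrier function-based law that loses no robustness (Theorem 2).
2. We prove that three is the exact price of not knowing the future (Theorem 4). Unless P = NP, it is also the exact threshold for polynomial-time control (Theorem 5).
3. For otherwise uncoupled agents that malfunction at unknown times, we determine the exact factor as a function of their speed after the malfunction (Theorems 3 and 6).

Several earlier ideas enter the proofs. For one convex target at one time, it is classical that constant opponents decide the game [16], [17]. Averaging responses to the opponent's moves is used in [18]. We average entire trajectories, which handles any number of deadlines and is the source of the factor three. The law in Theorem 2 is the extremal aiming rule of [17], applied to a new family of sets. Trading speed for clairvoyance originates in scheduling [19], and a related price of causality is studied for resource procurement in [20].

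Section II introduces the model and the problem. The control laws are derived in Section III and shown to be optimal in Section IV. Section V concludes.

## II. Preliminaries and Problem Formulation

The Euclidean norm is $\|\cdot\|$. For a stacked vector $x=(x_1,\dots,x_M)\in\mathbb R^n$, let $|x|:=\max_i\|x_i\|$. We write $(s)_+:=\max(s,0)$. Discontinuous differential equations are understood in the sense of Filippov. They have solutions on every bounded time interval if their right-hand side is bounded and measurable [21].

### A. Signal Temporal Logic

A predicate $\mu_l$ holds at $x$ if $h_l(x)\ge0$. The fragment of [1] consists of conjunctions of formulas $G_{[a,b]}\psi$, $F_{[a,b]}\psi$, and $\psi'U_{[a,b]}\psi''$, where $\psi,\psi',\psi''$ are conjunctions of predicates.

The construction in [1] commits to a satisfaction time $t^*\in[a,b]$ for each eventually and until operator. We do the same and allow any choice of these times. Thus $F_{[a,b]}\psi$ is replaced by $G_{[t^*,t^*]}\psi$, and $\psi'U_{[a,b]}\psi''$ by $G_{[0,t^*]}\psi'\wedge G_{[t^*,t^*]}\psi''$. The task and its robustness become

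$$\phi=\bigwedge_l G_{[a_l,b_l]}\mu_l,\qquad \rho(x):=\min_l\ \min_{t\in[a_l,b_l]}h_l(x(t)),\tag{1}$$

with horizon $T:=\max_l b_l>0$. The robustness of the original formula is at least $\rho(x)$. All comparisons below refer to (1).

**Assumption 1.** Each $h_l$ is concave and $L$-Lipschitz with respect to $|\cdot|$.

**Lemma 1.** The functional $\rho$ is concave. Suppose that for each $t\in[0,T]$ there is a trajectory $Z$, possibly depending on $t$, with $\rho(Z)\ge r$ and $|x(t)-Z(t)|\le e$. Then $\rho(x)\ge r-Le$.

*Proof.* A minimum of concave functionals is concave. For $t\in[a_l,b_l]$, we have $h_l(x(t))\ge h_l(Z(t))-Le\ge r-Le$. ∎

### B. Coupled Multi-Agent Systems with Bounded Inputs

Consider $M$ agents with states $x_i\in\mathbb R^{n_i}$, measured from their initial values, and dynamics

$$\dot x_i=u_i+c_i(t),\qquad x_i(0)=0,\qquad \|u_i\|\le\sigma v_i .\tag{2}$$

Here $v_i\ge0$ is the *nominal speed* of agent $i$ and $\sigma\ge1$ is the *speed factor*. The coupling $c=(c_1,\dots,c_M)$ is an unknown measurable function with values in a compact convex set $\mathcal C\subset\mathbb R^n$. Let $\bar v:=\max_i v_i$ and $C:=\max_{c\in\mathcal C}|c|$. As in [1], the agents involved in the task can all communicate with each other.

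**Remark 1.** The agents of [1] have input matrices of full row rank. They take the form (2) when $u_i$ denotes the commanded velocity and the couplings are evaluated along the trajectory. We assume no relation between $\mathcal C$ and the $v_i$. In particular, an agent with $v_i=0$ is *uncontrolled*: it models a broken or hijacked robot, and no speed factor allows it to cancel $c_i$.

### C. Problem Formulation

A *plan* is a function $Y:[0,T]\to\mathbb R^n$ with $Y(0)=0$ whose components $Y_i$ are $v_i$-Lipschitz. Under a constant coupling $c$, it produces the trajectory $(Y\oplus c)(t):=Y(t)+tc$. Let

$$r(c):=\max_{Y}\rho(Y\oplus c),\qquad r_*:=\min_{c\in\mathcal C}r(c).$$

**Lemma 2.** The function $r$ is concave, and $r(c)$ is the value of a finite-dimensional convex program whose size is polynomial in $n$ and the number of predicates.

*Proof.* Let $S$ consist of $0$ and all $a_l,b_l$. Interpolating a plan linearly between the points of $S$ gives a plan. By concavity, each $h_l$ then attains its minimum over $[a_l,b_l]$ at a point of $S$, where the trajectory has not changed. It is hence enough to maximize

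$$\min_l\ \min_{s\in S\cap[a_l,b_l]}h_l(Y(s)+sc)$$

over the values $Y(s)$, $s\in S$, subject to $Y(0)=0$ and $\|Y_i(s')-Y_i(s)\|\le v_i(s'-s)$ for consecutive $s<s'$. The objective is jointly concave in these values and $c$, so $r$ is concave. ∎

A controller is *causal* if any two couplings that agree on $[0,t]$ produce inputs that agree almost everywhere on $[0,t]$. Let $r_{\rm fb}(\sigma)$ be the supremum of the worst-case robustness over all causal controllers with speed factor $\sigma$. A clairvoyant planner with nominal speeds can guarantee

$$r_{\rm cl}:=\inf_{c(\cdot)}\ \sup_Y\ \rho\Big(Y+\int_0^{\cdot}c(s)\,ds\Big).$$

Directly from the definitions,

$$r_{\rm fb}(1)\le r_{\rm cl}\le r_*.\tag{3}$$

For statements about computation, we assume that the $h_l$ and their supergradients can be evaluated in polynomial time. A controller is *efficient* if it is a deterministic sampled-data algorithm that receives the problem data and a tolerance $\delta>0$, and whose total running time is polynomial in the input length and in $L(\bar v+C)T/\delta$.

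**Problem 1.** Find the least $\sigma$ such that $r_{\rm fb}(\sigma)\ge r_{\rm cl}$ for every task. Find also the least $\sigma$ with which an efficient controller guarantees $\rho(x)\ge r_{\rm fb}(1)-\delta$ for every task.

## III. Resilient Control Strategies

We first show that affine disturbance feedback does not solve Problem 1 with any finite factor. The example is of a type familiar from robust optimization.

**Example 1.** Let $z_1,z_2$ be uncontrolled scalar agents with velocities in $[-1,1]$. Let $y_1,y_2$ be uncoupled scalar agents with nominal speed $2$. At time $1$, require

$$y_1\ge|z_1+z_2|,\qquad y_2\ge|z_1-z_2|,\qquad y_1+y_2\le2 .$$

Keeping the first two inequalities tight at all times is causal and satisfies the third, so $r_{\rm fb}(1)\ge0$. Now let $y(1)$ be affine in the coupling and guarantee $\rho\ge-\delta$. Averaging over the couplings $\pm(1,1)$ and over $\pm(1,-1)$ shows that $y_1(1),y_2(1)\ge2-\delta$ under the zero coupling. Hence $\delta\ge2/3$, whatever the speed factor.

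Our strategies use a nonlinear rule. Let $Y^c$ be an optimal plan for the constant coupling $c$, and consider

$$x(t)=\frac1t\int_0^t\big(Y^{c(s)}\oplus c(s)\big)(t)\,ds .\tag{4}$$

This is an average of trajectories that all have robustness at least $r_*$. Its coupling terms add up to $\int_0^tc(s)\,ds$, which is exactly the displacement that the true coupling has caused. The next lemma bounds the speed needed to follow such an average.

**Lemma 3.** Let $Y,Y'$ be plans, $\lambda\in[0,1]$, and $0\le t<t+\tau\le T$. Then $Y^+:=(1-\lambda)Y+\lambda Y'$ is a plan and

$$\|Y_i^+(t+\tau)-Y_i(t)\|\le v_i(\tau+2\lambda t).$$

For $\lambda=\tau/(t+\tau)$, the right-hand side is at most $3v_i\tau$.

*Proof.* The set of plans is convex. The difference equals

$$\big(Y_i^+(t+\tau)-Y_i^+(t)\big)+\lambda\big(Y_i'(t)-Y_i(t)\big),$$

and $\|Y_i(t)\|,\|Y_i'(t)\|\le v_it$. ∎

In the remainder, $y(t):=\int_0^tu(s)\,ds$ and $w:=x-y$. Both are known to the agents, and $w(t)=\int_0^tc(s)\,ds$.

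### A. A Sampled-Data Control Law

Let $\tau:=T/N$, $t_k:=k\tau$, and $\epsilon\ge0$. Set $\bar Y^0:=0$ and apply $u=0$ on $[0,t_1)$. At each time $t_k$ with $k\ge1$:

1. Compute $c^k:=(w(t_k)-w(t_{k-1}))/\tau$.
2. Compute a plan $Y^k$ with $\rho(Y^k\oplus c^k)\ge r(c^k)-\epsilon$, and let $\bar Y^k:=\frac1k\sum_{j=1}^kY^j$.
3. On $[t_k,t_{k+1})$, apply $u:=\big(\bar Y^k(t_k)-\bar Y^{k-1}(t_{k-1})\big)/\tau$.

These steps use neither $\mathcal C$ nor $r_*$.

**Theorem 1.** Let Assumption 1 hold. For every coupling, this law satisfies $\|u_i\|\le3v_i$ and

$$\rho(x)\ge r_*-\epsilon-L(3\bar v+2C)\tau .$$

Consequently, $r_{\rm fb}(3)\ge r_*\ge r_{\rm cl}$, and an efficient controller with speed factor $3$ guarantees $\rho(x)\ge r_*-\delta$.

*Proof.* The input bound is Lemma 3 with $t=t_{k-1}$ and $\lambda=1/k$. Each $c^j$ lies in $\mathcal C$ by convexity. The trajectory

$$Z^k:=\frac1k\sum_{j=1}^kY^j\oplus c^j=\bar Y^k\oplus\frac{w(t_k)}{t_k}$$

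hence satisfies $\rho(Z^k)\ge r_*-\epsilon$.

Let $k\ge1$ and $t\in[t_k,t_{k+1}]$. Since $y(t_{k+1})=\bar Y^k(t_k)$,

$$|y(t)-\bar Y^k(t)|\le3\bar v(t_{k+1}-t)+\bar v(t-t_k)\le3\bar v\tau .$$

Moreover,

$$\Big|w(t)-\frac{t}{t_k}w(t_k)\Big|\le|w(t)-w(t_k)|+\frac{t-t_k}{t_k}|w(t_k)|\le2C\tau .$$

Thus $|x(t)-Z^k(t)|\le(3\bar v+2C)\tau$. For $t\le t_1$, we have $|x(t)-Z^1(t)|\le(\bar v+2C)\tau$. Lemma 1 now gives the bound on $\rho(x)$.

For a tolerance $\delta$, take $\epsilon=\delta/2$ and an integer $N\ge2L(3\bar v+2C)T/\delta$. Each sample requires one program from Lemma 2, which can be solved to accuracy $\epsilon$ in polynomial time [22]. Rounding $c^k$ only contributes to $\epsilon$, since $\rho(Y\oplus c)$ is $LT$-Lipschitz in $c$. ∎

**Remark 2.** If $\mathcal C$ is a polytope, concavity of $r$ implies that $r_*$ is attained at a vertex. For example, let the only couplings be the box-bounded velocities of $f$ uncontrolled planar robots. The guaranteed robustness can then be certified in advance by $4^f$ convex programs, for any $M$.

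### B. A Decentralized Control Law based on a Control Barrier Function

We next remove the sampling loss. Fix $r\le r_*$ and define

$$\mathcal S:=\{(Y,c): Y\text{ is a plan},\ c\in\mathcal C,\ \rho(Y\oplus c)\ge r\},$$

$$\mathfrak C(t):=\{(Y(t),tc):(Y,c)\in\mathcal S\}.$$

The set $\mathcal S$ is convex, and it is compact by the Arzelà–Ascoli theorem. Hence $\mathfrak C(t)$ is compact, convex, and Lipschitz in $t$ in the Hausdorff metric.

For $\xi=(y,w)$, let $\pi(\xi,t)$ be the Euclidean projection of $\xi$ onto $\mathfrak C(t)$. It is jointly continuous. It can be computed by a convex program as in Lemma 2, with $t$ added to $S$. The barrier function

$$\mathfrak b(\xi,t):=-\tfrac12\|\pi(\xi,t)-\xi\|^2$$

is concave and continuously differentiable in $\xi$, with gradient $\pi(\xi,t)-\xi$. It is nonnegative exactly on $\mathfrak C(t)$. As in [1], each agent acts on its own block $p_i:=\nabla_{y_i}\mathfrak b(\xi,t)$ of the gradient:

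$$u_i:=\begin{cases}3v_i\,p_i/\|p_i\|&\text{if }p_i\ne0,\\0&\text{otherwise.}\end{cases}\tag{5}$$

**Theorem 2.** Let Assumption 1 hold and $r\le r_*$. For every coupling, the system $\dot\xi=(u,c)$, $\xi(0)=0$, under (5) has Filippov solutions on $[0,T]$. Each of them satisfies $\|\dot y_i\|\le3v_i$ almost everywhere, $\xi(t)\in\mathfrak C(t)$ for all $t$, and $\rho(x)\ge r$.

*Proof.* The right-hand side is bounded and measurable, so solutions exist. Since $p_i$ is continuous, each solution satisfies, for almost all $t$,

$$\|\dot y_i\|\le3v_i,\qquad p_i^\top\dot y_i=3v_i\|p_i\|,\qquad\dot w=c(t).\tag{6}$$

The function $\beta(t):=\mathfrak b(\xi(t),t)$ is Lipschitz. Fix $t<T$ at which (6) holds and $\beta$ is differentiable.

Write $\pi(\xi(t),t)=(Y(t),tc_0)$ with $(Y,c_0)\in\mathcal S$. Since $r\le r_*$, there is a plan $Y'$ with $(Y',c(t))\in\mathcal S$. For small $\tau>0$, take the convex combination of these two pairs with weight $\lambda=\tau/(t+\tau)$ on the second. Its coupling is $(tc_0+\tau c(t))/(t+\tau)$. By Lemma 3,

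$$\pi(\xi(t),t)+\tau\,(\bar u,c(t))\in\mathfrak C(t+\tau)$$

for some $\bar u$, depending on $\tau$, with $\|\bar u_i\|\le3v_i$. Therefore

$$\begin{aligned}\beta(t+\tau)&\ge-\tfrac12\big\|\pi(\xi(t),t)+\tau(\bar u,c(t))-\xi(t+\tau)\big\|^2\\&=\beta(t)+\tau\sum_ip_i^\top(\dot y_i-\bar u_i)+o(\tau).\end{aligned}$$

Each summand is nonnegative by (6), so $\dot\beta(t)\ge0$. Since $\beta(0)=0$ and $\beta\le0$, it follows that $\beta\equiv0$.

For each $t$, the state $x(t)=y(t)+w(t)$ thus equals $(Y\oplus c)(t)$ for some $(Y,c)\in\mathcal S$. Lemma 1 with $e=0$ completes the proof. ∎

If the couplings act only on uncontrolled agents, then $y$ and $w$ are the controlled and uncontrolled parts of $x$. In that case, (5) is a memoryless law $u_i(x,t)$.

### C. Malfunctions at Unknown Times

We now let agents stop obeying their inputs during the mission. Working agents follow (2) with $c_i=0$. Let $\mathcal F$ be a family of sets of agents that is closed under taking subsets, for instance all sets of at most $f$ agents.

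A *malfunction pattern* consists of a set $F\in\mathcal F$ and, for each $i\in F$, a time after which agent $i$ follows an arbitrary $q_i$-Lipschitz path, where $q_i>0$. The controller observes only the states. Let

$$\nu:=\max\{v_i/q_i:\{i\}\in\mathcal F\}.$$

For $F\in\mathcal F$ and velocities $\theta=(\theta_i)_{i\in F}$ with $\|\theta_i\|\le q_i$, an *$(F,\theta)$-trajectory* is a function $X$ with $X(0)=0$ such that $X_i(t)=t\theta_i$ for $i\in F$ and $X_i$ is $v_i$-Lipschitz for $i\notin F$. Define

$$r_{\mathcal F}:=\inf_{F,\theta}\ \max\{\rho(X):X\text{ is an }(F,\theta)\text{-trajectory}\}.$$

No controller with nominal speeds can guarantee more than $r_{\mathcal F}$, even if it is told the pattern in advance.

**Theorem 3.** Let Assumption 1 hold, $\nu<1$, and

$$\sigma:=\frac{3+\nu}{1-\nu}.$$

There is a sampled-data law with speed factor $\sigma$, which solves one convex program to accuracy $\epsilon$ per sample, such that

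$$\rho(x)\ge r_{\mathcal F}-\epsilon-4LQ\tau$$

for every malfunction pattern. Here $Q$ is the largest of the numbers $\sigma v_i$ and $q_i$.

*Proof.* See the appendix. ∎

**Remark 3.** Suppose that $q_i$ is the hardware limit of robot $i$, whether it works or not. The choice $v_i:=q_i/(2+\sqrt5)$ gives $\sigma=2+\sqrt5$. The law then respects the hardware limits and tolerates hijacked robots moving at full speed.

### D. Higher-Order Dynamics

A constant factor also exists for force-controlled robots and longer integrator chains. Consider $x_i^{(m)}=u_i+c_i(t)$, starting at rest, with predicates that depend on $x$. Plans now start at rest and satisfy $\|Y_i^{(m)}\|\le v_i$. We set $(Y\oplus c)(t):=Y(t)+t^mc/m!$ and define $r_*$ accordingly.

**Proposition 1.** Under Assumption 1, $r_{\rm fb}(\sigma_m)\ge r_*$ for a constant $\sigma_m$ that depends only on $m$. One can take $\sigma_2=17/3$.

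*Proof.* Fix $\epsilon>0$. By compactness, $\mathcal C$ has a finite Borel partition $\{\mathcal C_e\}$ with plans $Y^e$ such that $\rho(Y^e\oplus c)\ge r_*-\epsilon$ for $c\in\mathcal C_e$. Let $K(s,t):=m(t-s)^{m-1}/t^m$ and define, causally,

$$\lambda_e(t):=\int_0^tK(s,t)\,\mathbf 1[c(s)\in\mathcal C_e]\,ds,\qquad y:=\sum_e\lambda_eY^e .$$

The function $K(\cdot,t)$ is a probability density on $[0,t]$. The displacement caused by the coupling is $w(t)=\int_0^tK(s,t)\,t^mc(s)/m!\,ds$. Hence $y(t)+w(t)$ is the value at $t$ of an average of trajectories of robustness at least $r_*-\epsilon$, and $\rho(y+w)\ge r_*-\epsilon$.

Let $A_j:=\int_0^1|\partial_t^jK(s,1)|\,ds$. On the diagonal $s=t$, the derivative $\partial_t^jK$ vanishes for $j\le m-2$ and equals $m!/t^m$ for $j=m-1$. By homogeneity,

$$\sum_e|\lambda_e^{(j)}(t)|\le A_jt^{-j}\quad(j<m),\qquad\sum_e|\lambda_e^{(m)}(t)|\le(A_m+m!)\,t^{-m}.$$

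Also $\|(Y_i^e)^{(m-j)}(t)\|\le v_it^j/j!$. By the Leibniz rule, $y^{(j)}(t)=O(t^{m-j})$ for $j<m$, so $y$ starts at rest. The same rule shows that $u:=y^{(m)}$ satisfies $\|u_i\|\le\sigma_mv_i$ with

$$\sigma_m:=1+\sum_{j=0}^m\binom mj\frac{A_j}{j!}.$$

For $m=2$, we have $A_0=A_1=1$ and $A_2=10/3$. ∎

## IV. Optimality of the Speed Factors

We return to the dynamics (2). One construction yields both lower bounds for Problem 1. The team must distribute a limited resource among $J$ threats before it learns which threat will occur.

Let $J$ be a positive integer and $\eta:=1/J$. Take a graph whose vertices are partitioned into sets $V_1,\dots,V_J$, and positive integers $g_1,\dots,g_J$. Let $\alpha_j$ be the largest size of an independent set contained in $V_j$. Writing $a'\sim a$ for adjacency, define the convex functions

$$H_j(d):=\frac1{g_j}\sum_{a\in V_j}\Big(d_a-\sum_{a'\sim a}d_{a'}\Big)_+ .$$

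For $d\ge0$, two adjacent vertices cannot both have a positive term. Hence

$$H_j(d)\le\frac{\alpha_j}{g_j}\max_ad_a .\tag{7}$$

All agents are scalar. Each vertex $a$ has an uncontrolled agent $z_a$ with velocity in $[-1,1]$. Its lag $d_a(t):=t-z_a(t)$ is nonnegative and grows at a rate of at most $2$. There are also uncoupled agents $y_0,\dots,y_J$ with nominal speed $1$. The task requires

$$\begin{aligned}y_0(1)&\ge1-\textstyle\sum_ad_a(1),\qquad\textstyle\sum_{j=1}^Jy_j(1)\le1,\\y_0(1+\eta)&\le1-\eta-H_j(d(1+\eta))+2\eta\,y_j(1+\eta)+2\eta^2,\qquad j=1,\dots,J .\end{aligned}\tag{8}$$

The predicate functions are the slacks of these inequalities. They are concave and piecewise affine.

**Lemma 4.** The task (8) has the following properties.

(a) Fix $j^*\ge1$. Let $y_0(t)=\min_az_a(t)$ on $[0,1]$ and $\dot y_0=-1$ afterwards. Let $y_{j^*}(t)=\min(t,1)$, and let the other $y_j$ stay at $0$. This causal law has speed factor $1$. With $\Delta:=\max_ad_a(1)$, it achieves $\rho\ge0$ whenever

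$$H_{j^*}(d(1+\eta))\le\Delta+2\eta,\qquad H_j(d(1+\eta))\le\Delta+2\eta^2\quad(j\ne j^*).\tag{9}$$

(b) Consider a causal controller with $\sigma<3-14\eta$. Let $j\ge1$ minimize $y_j(1)$ in the run in which $z_a(t)=t$ for all $a$. If $\alpha_j\ge g_j$, then $\rho<-\eta^2$ for some coupling.

*Proof.* (a) We have $y_0(1)=1-\Delta$ and $y_0(1+\eta)=1-\Delta-\eta$. Substituting these values into (8) and using (9) gives the claim.

(b) Take an independent set $I\subseteq V_j$ of size $g_j$. Let all $z_a$ move with velocity $1$, except that those with $a\in I$ switch to velocity $-1$ at time $1$. By causality, $y(1)$ is the same as in the run that defines $j$. Moreover, $d(1)=0$ and $H_j(d(1+\eta))=2\eta$.

Suppose that $\rho\ge-\eta^2$. Then $y_0(1)\ge1-\eta^2$ and $y_j(1)\le(1+\eta^2)/J\le2\eta$. Since $\sigma<3$, it follows that $y_j(1+\eta)\le5\eta$. The last line of (8) now gives $y_0(1+\eta)\le1-3\eta+13\eta^2$. Hence

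$$\sigma\eta\ge y_0(1)-y_0(1+\eta)\ge3\eta-14\eta^2,$$

which is a contradiction. ∎

### A. The Price of Causality

**Theorem 4.** For every $\sigma<3$, there is a system (2) with a task satisfying Assumption 1 such that $r_{\rm fb}(\sigma)<0\le r_{\rm cl}$.

*Proof.* Choose $J$ with $14/J<3-\sigma$. Use (8) with the complete graph on $J$ vertices, $V_j=\{j\}$, and $g_j=1$.

For any coupling, at most one $H_j(d(1+\eta))$ is positive, and it is at most $\Delta+2\eta$ by (7). A clairvoyant planner takes this index as $j^*$, so Lemma 4(a) gives $r_{\rm cl}\ge0$. Since $\alpha_j=g_j$ for all $j$, Lemma 4(b) gives $r_{\rm fb}(\sigma)\le-\eta^2$. ∎

### B. The Price of Efficient Computation

Theorem 4 leaves open whether a smaller factor suffices to compete with causal controllers only. We rule this out for efficient controllers with the following consequence of the PCP theorem [23]–[25].

*For every $\eta>0$, there is a polynomial-time map from CNF formulas to pairs consisting of a graph and a positive integer $g$ with the following property. The largest independent set has size exactly $g$ if the formula is satisfiable, and at most $\eta g$ otherwise.*

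**Theorem 5.** Let $\sigma<3$. Suppose that an efficient controller with speed factor $\sigma$ guarantees $\rho(x)\ge r_{\rm fb}(1)-\delta$ for all problem data and tolerances $\delta$. Then P = NP. This holds already for scalar agents, a box $\mathcal C$, and concave piecewise affine predicates imposed at two time instants.

*Proof.* Fix $J$ with $14/J<3-\sigma$, and let $\eta=1/J$ and $\delta=\eta^2$.

*Step 1: discarding one of $J$ formulas.* Given CNF formulas $\Phi_1,\dots,\Phi_J$, apply the above map to each. Form the task (8) from the disjoint union of the graphs, with $V_j$ and $g_j$ obtained from $\Phi_j$. Its size and Lipschitz constant are polynomial in the size of the formulas. Simulate the controller on $[0,1]$ with $z_a(t)=t$, and discard an index $j\ge1$ that minimizes $y_j(1)$. This takes polynomial time.

We claim that if some $\Phi_j$ is satisfiable, then a satisfiable formula remains. This is clear if at least two are satisfiable. Suppose that only $\Phi_{j^*}$ is. Then $\alpha_{j^*}=g_{j^*}$, and $\alpha_j\le\eta g_j$ for $j\ne j^*$. Since $\max_ad_a(1+\eta)\le\Delta+2\eta$, inequality (7) implies (9) for every coupling. By Lemma 4(a), $r_{\rm fb}(1)\ge0$. The controller hence guarantees $\rho\ge-\eta^2$, and by Lemma 4(b) the discarded index is not $j^*$.

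*Step 2: deciding satisfiability.* We use the pruning argument known from selective and membership comparable sets [26]. Given a CNF formula $\Phi$, maintain a list of partial assignments, starting with the empty one. For each variable in turn, replace every entry by its two extensions. While the list has at least $J$ entries, apply Step 1 to the restrictions of $\Phi$ by $J$ of them, and delete the discarded entry.

If $\Phi$ is satisfiable, then some entry always extends to a satisfying assignment. Each variable requires fewer than $J$ simulations. At the end, fewer than $J$ complete assignments remain, and these are checked directly. Satisfiability is thus decided in polynomial time. ∎

Theorems 1, 4, and 5 solve Problem 1. The answer to both questions is three, the second under the assumption P ≠ NP.

**Remark 4.** Computing $r_*$ is itself NP-hard. Indeed, the single predicate $-H_1(d(1))\ge0$ gives $r_*=-2\alpha_1/g_1$. The law of Theorem 1 attains this value up to $\delta$ without computing it.

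### C. The Price of Unannounced Malfunctions

**Theorem 6.** Let $\nu\in[0,1)$ and $\sigma<(3+\nu)/(1-\nu)$, or let $\nu=1$ and $\sigma$ be arbitrary. There are $\delta>0$ and a task with affine predicates, in which at most one agent malfunctions, such that $r_{\mathcal F}\ge0$ but every causal controller with speed factor $\sigma$ has $\rho<-\delta$ for some pattern. For this task, nominal speeds suffice for $\rho\ge0$ under every pattern if the agent that may malfunction is known in advance.

*Proof.* Let $J$ be large, $\eta:=J^{-1/2}$, and $\delta:=\eta^2$. For $j=1,\dots,J$, take a scalar agent $z_j$ that may malfunction, with nominal speed $\nu$ and $q_j=1$. Take also a scalar agent $y_j$ that does not malfunction, with nominal speed $1$. Write

$$e_j:=\frac{1-y_j(1)}2,\qquad e_j':=\frac{1-\eta-y_j(1+\eta)}2,\qquad B:=1-\nu+(1+\nu)\eta .$$

The task requires, for all $j$,

$$\sum_ie_i\le1,\qquad z_j(1)\ge\nu-(1+\nu)e_j,\qquad z_j(1+\eta)\le\nu(1-\eta)+Be_j' .$$

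Suppose that it is known that only $z_j$ may malfunction. Set $y_j(t)=-t$, so that $e_j=e_j'=1$. The constraints on $z_j$ become $z_j(1)\ge-1$ and $z_j(1+\eta)\le1+\eta$, which always hold. Let all other agents move up at nominal speed until time $1$ and down afterwards. Then $e_i=e_i'=0$ for $i\ne j$, and the task is met. In particular, $r_{\mathcal F}\ge0$.

Now run a causal controller without malfunction until time $1$, and choose $j$ to minimize $e_j$. Let $z_j$ malfunction at time $1$ and move up at speed $1$. If $\rho\ge-\eta^2$, the three constraints give, in turn,

$$e_j\le2\eta^2,\qquad z_j(1)\ge\nu-5\eta^2,\qquad Be_j'\ge(1+\nu)\eta-6\eta^2 .$$

Since $\sigma\eta\ge y_j(1)-y_j(1+\eta)=\eta+2(e_j'-e_j)$, we obtain

$$\sigma\ge1+\frac{2(1+\nu-6\eta)}{1-\nu+(1+\nu)\eta}-4\eta .$$

As $J\to\infty$, the right-hand side tends to $(3+\nu)/(1-\nu)$ if $\nu<1$ and to infinity if $\nu=1$. This is a contradiction for large $J$. ∎

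**Remark 5.** Our comparison with a clairvoyant planner needs the couplings to be restricted through their velocities only. Suppose instead that an uncontrolled scalar agent $z$ of speed $1$ is also confined to $[-1,1]$, and require $y(T)=Tz(T)$ with $T\ge1$. A clairvoyant agent $y$ needs speed $1$. A causal one needs speed $T$, because $z$ can wait at $0$ until time $T-1$ and then move to either endpoint.

## V. Conclusion

We have studied velocity-controlled agents with bounded inputs under concave STL tasks with fixed satisfaction times. Averaging plans for constant couplings gives feedback laws that match the worst-case robustness of a clairvoyant planner at three times its speed. No smaller factor does so in general, and, unless P = NP, no smaller factor lets an efficient controller match the best causal one. For malfunctions at unknown times without other couplings, the exact factor is $(3+\nu)/(1-\nu)$.

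The results do not cover nonconcave predicates such as collision avoidance, or satisfaction times that are chosen online. Theorem 5 uses a growing number of uncontrolled agents, so the computational threshold for a fixed number of them remains open. The optimal constants in Proposition 1 for $m\ge2$ are also open.

## Appendix: Proof of Theorem 3

Let $\kappa:=(1+\nu)/(1-\nu)\ge1$, so that $\sigma=1+2\kappa$. Let $\lambda_k:=\kappa/(k-1+\kappa)$, and note that $\lambda_1=1$. The law maintains trajectories $Z^k$, starting from $Z^0:=0$, and applies $u=0$ on $[0,t_1)$.

Agent $i$ is *flagged* at the first sampling time $t_m$ at which $x_i(t_m)-x_i(t_{m-1})$ differs from its commanded displacement. Let $F_k$ be the set of agents flagged up to time $t_k$. Only agents that have malfunctioned are flagged, so $F_k\in\mathcal F$. For an agent flagged at $t_m$, define

$$\zeta_i^{m-1}:=Z_i^{m-1}(t_{m-1}),\qquad\zeta_i^k:=\zeta_i^{m-1}+x_i(t_k)-x_i(t_m)\quad(k\ge m).$$

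At each time $t_k$ with $k\ge1$, the law proceeds as follows.

1. For $i\in F_k$, determine $\theta_i^k$ from
$$(1-\lambda_k)Z_i^{k-1}(t_k)+\lambda_kt_k\theta_i^k=\zeta_i^k .\tag{10}$$
2. Compute an $\epsilon$-optimal $(F_k,\theta^k)$-trajectory $X^k$ as in Lemma 2, and let $Z^k:=(1-\lambda_k)Z^{k-1}+\lambda_kX^k$.
3. For $i\notin F_k$, apply $u_i:=\big(Z_i^k(t_k)-Z_i^{k-1}(t_{k-1})\big)/\tau$ on $[t_k,t_{k+1})$.

By (10), $Z_i^k(t_k)=\zeta_i^k$ for flagged agents. The proof has three parts.

*Part 1: input bound.* If $i\notin F_k$, then $X_i^1,\dots,X_i^k$ are $v_i$-Lipschitz and vanish at time $0$. The estimate of Lemma 3, applied to this component, gives

$$\|u_i\|\le v_i\big(1+2\lambda_k(k-1)\big)\le(1+2\kappa)v_i=\sigma v_i .$$

*Part 2: admissibility of $\theta^k$.* Let agent $i$ be flagged at $t_m$, let $k\ge m$, and omit the index $i$. If $k=1$, then $\theta^1=0$, so let $k\ge2$.

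The function $W:=Z^{m-1}$ is $v$-Lipschitz with $W(0)=0$. Every later update mixes in a linear function of $t$. Hence $Z^{k-1}-\omega W$ is linear, where

$$\omega:=\prod_{j=m}^{k-1}(1-\lambda_j)\le\prod_{j=m}^{k-1}\frac{j-1}{j}=\frac{m-1}{k-1}.$$

The linear part cancels in $E:=(k-1)Z^{k-1}(t_k)-kZ^{k-1}(t_{k-1})$. Therefore

$$\|E\|=\omega\big\|(k-1)\big(W(t_k)-W(t_{k-1})\big)-W(t_{k-1})\big\|\le2(m-1)v\tau .$$

Multiplying (10) by $k-1+\kappa$ and using $Z^{k-1}(t_{k-1})=\zeta^{k-1}$ yields

$$\kappa k\tau\,\theta^k=(\kappa-1)\zeta^k+k(\zeta^k-\zeta^{k-1})-E .$$

After $t_m$, the agent moves at speed at most $q$. Thus $\|\zeta^k-\zeta^{k-1}\|\le q\tau$ and

$$\|\zeta^k\|\le v(m-1)\tau+q(k-m)\tau\le qk\tau-(q-v)(m-1)\tau .$$

Combining these bounds gives

$$\kappa k\|\theta^k\|\le\kappa kq-(m-1)\big[(\kappa-1)(q-v)-2v\big].$$

The bracket is nonnegative because $\kappa-1=2\nu/(1-\nu)\ge2v/(q-v)$. Hence $\|\theta^k\|\le q$.

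*Part 3: robustness.* By Part 2, $\rho(X^k)\ge r_{\mathcal F}-\epsilon$. Since $\lambda_1=1$, each $Z^k$ with $k\ge1$ is a convex combination of $X^1,\dots,X^k$, so $\rho(Z^k)\ge r_{\mathcal F}-\epsilon$. All components of $x$ and $Z^k$ are $Q$-Lipschitz.

If $i\notin F_k$, then $x_i(t_k)=Z_i^{k-1}(t_{k-1})$, and Part 1 gives $\|x_i(t_k)-Z_i^k(t_k)\|\le Q\tau$. If $i$ was flagged at $t_m\le t_k$, then

$$x_i(t_k)-Z_i^k(t_k)=x_i(t_m)-Z_i^{m-1}(t_{m-1}).$$

This is the difference between the actual and the commanded displacement on $[t_{m-1},t_m]$, so its norm is at most $2Q\tau$.

It follows that $|x(t)-Z^k(t)|\le4Q\tau$ on $[t_k,t_{k+1}]$ for $k\ge1$. On $[0,t_1]$, we have $|x(t)-Z^1(t)|\le2Q\tau$. Lemma 1 gives $\rho(x)\ge r_{\mathcal F}-\epsilon-4LQ\tau$. ∎
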